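# GLOBAL OPTIMIZATION BY A TEAM OF LEARNING AUTOMATA IN A REDUNDANTLY CODED SEARCH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function on $2^N$ points, observed with bounded zero-mean noise, is minimized by a team of two-action learning automata sharing one binary response. Each automaton stores only its action probability and uses the linear reward–$\varepsilon$-penalty scheme. For nonincreasing, nonsummable reward factors of order $o(1/\log n)$ and a vanishing penalty-to-reward ratio, we characterize the binary codes on which the team can minimize every function with probability one. The shortest such codes have $(2+o(1))N$ bits. On these codes a single schedule, independent of the function, gives an average loss of at most $n^{-1+o(1)}$ almost surely. With two parity bits and occasional resets of one automaton, a team of $2N+3$ automata with constant parameters finds an $\varepsilon$-optimal point with high probability after $2^N\varepsilon^{-2}$ observations, up to a polylogarithmic factor. Up to that factor, this is the worst-case optimum among all algorithms.

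**Keywords:** asymptotic properties; binary coding; global optimization; learning algorithms; random searches

## 1. INTRODUCTION

When a function is known only through noisy measurements, its minimum has to be learned by trial and error. A learning automaton does this with very little equipment: it draws an action at random, receives a response, and corrects its action probabilities (Narendra and Thathachar, 1989). A team of two-action automata can address $2^N$ points while storing only $N$ numbers.

The difficulty is multimodality. With small correction factors, a reward–inaction team is attracted to local optima (Sastry *et al.*, 1994). Li *et al.* (2026) exhibit the same obstruction for teams of gradient bandits, and obtain global rates under structural conditions on the reward table. Guarantees for arbitrary functions usually rely on thermal noise to carry the team over barriers, as in the perturbed automata of Thathachar and Phansalkar (1995). For the related log-linear learning rule, the time bounds of Maddux *et al.* (2024) have an exponent that grows like $1/\varepsilon$ when the optimality gap is small.

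Najim *et al.* (2002) proposed to assign one Bush–Mosteller automaton to each binary digit of the argument. They stated, with the proof deferred, almost sure convergence to the global minimum with a loss exponent below $1/2$. Their normalization procedure keeps a running mean for each of the $2^N$ points, so the saving in memory is lost. Their work suggests the question studied here: *can a team of linear automata optimize every noisy function without such a table, and how many automata does it need?* Their convergence statement is not used below.

The answer depends on the code. Three results are proved.

1. The classical reward–$\varepsilon$-penalty team, with one fixed schedule, minimizes every function almost surely if the code has a property that we call completeness. The average loss is then at most $n^{-1+o(1)}$.
2. If the code is not complete, some function defeats every schedule in the small-step class (H2) below. Within this class, $2N+1$ automata suffice and $2N-\log_2N-2$ are necessary.
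3. With a parity check and a modified rule for one automaton, $2N+3$ automata attain the optimal worst-case number of observations up to a polylogarithmic factor. They use no clock, counter or estimate of a function value, and no optimality gap is assumed.

Redundant codes are an old idea. Carrying an unexpressed second copy of the solution goes back to diploid genetic algorithms (Goldberg and Smith, 1987). Klemm *et al.* (2018) remove strict local optima by coding pairs of points, with the smaller of their two values as the cost. The construction and the count in Lemma 2 follow standard arguments for clique minors in graph products (Chandran and Sivadasan, 2007; Wood, 2011). Centralized incumbent-and-challenger algorithms with counters are known to be sample optimal (Assadi and Wang, 2020). The contribution of this paper concerns the dynamics: the sampling noise of independent linear automata explores the redundant words, and the reinforcement preserves the progress already made.

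Section 2 defines the team, and Section 3 describes the algorithm and the codes. Section 4 characterizes global convergence, and Section 5 proves the finite-time bound. An example and conclusions follow.

## 2. STOCHASTIC LEARNING AUTOMATA

Consider $L$ automata. The state of automaton $k$ at time $n$ is the probability $p_n^k$ of its action $1$. Given the past $\mathcal F_{n-1}$, the actions $u_n^k\in\{0,1\}$ are drawn independently and form a *word* $u_n$. All automata receive the same response $\xi_n$, equal to $0$ (reward) or $1$ (penalty), with

$$\mathbf P\{\xi_n=1\mid\mathcal F_{n-1},u_n\}=d(u_n)\in[1/3,2/3].$$

They apply the linear scheme

$$p_{n+1}^k=p_n^k+\gamma_n(1-\xi_n)(u_n^k-p_n^k)+\mu_n\xi_n(1-u_n^k-p_n^k),\tag{1}$$

with deterministic correction factors $\gamma_n\in(0,1)$ and $\mu_n\in[0,1)$. Thus $(p_n)$ is a Markov chain. Najim *et al.* (2002) take $\mu_n=\gamma_n$. We work in the reward–$\varepsilon$-penalty regime, where $\mu_n$ is much smaller than $\gamma_n$.

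Write $\mathbf P_p$ for the law of the word in state $p$, and put

$$F(p)=\mathbf E_p\,d(u),\qquad v_k=p^k(1-p^k),\qquad V=\sum_kv_k,\qquad G=\sum_kv_k(\partial_kF)^2 .$$

The function $F$ is multilinear and $|\partial_kF|\le1$. The symbol $\Delta$ denotes the increment in one step.

**Lemma 1.** *For one step of (1) with factors $\gamma,\mu$, from any state and for $0<\theta\le1/(2L\gamma)$,*

$$\mathbf E\,e^{\theta\Delta F}\le\exp\{\theta(L\mu-\gamma G/2)\}.\tag{2}$$

*Moreover, $U=V+3F/(2\gamma)$ satisfies*

$$\mathbf E\,\Delta U\le-\gamma^2V/6+3L\mu/\gamma.\tag{3}$$

*Proof.* Taylor's formula gives $d(u)=\sum_Sd_S(u)$, where $S$ runs over the sets of coordinates and

$$d_S(u)=\partial_SF(p)\prod_{k\in S}(u^k-p^k).$$

These terms are orthogonal under $\mathbf P_p$. A reward changes $F$ by $Z=\sum_{S\ne\emptyset}\gamma^{|S|}d_S(u)$. Put $I=\sum_{S\ne\emptyset}\gamma^{|S|}\mathbf E d_S^2$. Then

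$$\mathbf E[(1-\xi)Z]=-I,\qquad I\ge\gamma G,\qquad \mathbf EZ^2\le\gamma I,\qquad |Z|\le L\gamma .$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbf Ee^{\theta(1-\xi)Z}\le1-\theta I/2$. A penalty changes each of $F$ and $V$ by at most $L\mu$. This proves (2).

A reward changes $v_k$ by $\gamma(1-2p^k)(u^k-p^k)-\gamma^2(u^k-p^k)^2$. Rewards therefore contribute to $\mathbf E\Delta v_k$ at most

$$\gamma v_k|\partial_kF|-\tfrac13\gamma^2v_k\le\tfrac32v_k(\partial_kF)^2-\tfrac16\gamma^2v_k .$$

They contribute at most $-\gamma G$ to $\mathbf E\Delta F$. Summing and adding the effect of penalties gives (3). ∎

## 3. OPTIMIZATION ALGORITHM

Let $X$ have $M=2^N$ points, $N\ge1$, and let $f:X\to[0,1]$ have minimum $f^*$. A *code of length $L$* is a surjection $\varphi:\{0,1\}^L\to X$. At time $n$ the function is measured at $x_n=\varphi(u_n)$.

- **(H1)** The observation satisfies $y_n\in[0,1]$ and $\mathbf E\{y_n\mid\mathcal F_{n-1},u_n\}=f(x_n)$.

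The normalization has no memory: the response is a penalty with probability $(1+y_n)/3$. This is the environment of Section 2 with $d=(1+f\circ\varphi)/3$. Performance is measured by the loss

$$\Phi_n=\frac1n\sum_{t=1}^n\bigl(f(x_t)-f^*\bigr).$$

Two words are *neighbors* if they differ in one bit. A *trap* of $f$ is a connected component $P$ of a nonoptimal level set of $f\circ\varphi$ such that all neighbors of $P$ outside $P$ have larger values. If there is no trap, every word is joined to an optimal word by a path along which $f\circ\varphi$ does not increase.

Call the code *complete* if, whenever $x\ne x'$, every connected component of $\varphi^{-1}(x)$ has a neighbor in $\varphi^{-1}(x')$. Identifying $X$ with $\{0,1\}^N$, define the *doubled code*, of length $2N+1$, by

$$\varphi(a,b,0)=a,\qquad\varphi(a,b,1)=b.\tag{4}$$

**Lemma 2.** *A code is complete if and only if no function has a trap. The doubled code is complete. If $L2^L<M(M-1)$, then for every code of length $L$ some function has a trap that is worse than at least $M-1-L2^L/M$ points of $X$.*

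*Proof.* If the code is complete, any nonoptimal word can be moved within its fibre to a neighbor of an optimal word. Hence there is no trap.

Conversely, let $P$ be a component of $\varphi^{-1}(x)$, and let $Y$ consist of the points $x'\ne x$ whose fibres contain no neighbor of $P$. If $Y\ne\emptyset$, set $f=0$ on $Y$, $f(x)=1/2$, and $f=1$ elsewhere. Then $P$ is a trap.

Some fibre has at most $2^L/M$ words. Each of its components has at most $L2^L/M$ neighbors, so that $|Y|\ge M-1-L2^L/M$.

For the code (4), the fibre of $x$ consists of two subcubes joined by the edge between $(x,x,0)$ and $(x,x,1)$. It is adjacent to the fibre of $x'$ through the edge between $(x,x',0)$ and $(x,x',1)$. ∎

The team moves inside the cube $[0,1]^L$, so one must check that it cannot leave a trap downhill through the interior.

**Lemma 3.** *Let $P$ be a trap on which $d=\ell$, and put $e(p)=\mathbf P_p\{u\notin P\}$. There are $c_0,e_0>0$ such that $e(p)\le e_0$ implies $F(p)\ge\ell+c_0e(p)$.*

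*Proof.* Let $\partial P$ be the set of outside neighbors of $P$. Choose $\kappa\in(0,1)$ with $d\ge\ell+\kappa$ on $\partial P$. Put $\alpha=\kappa2^{-L-2}$ and suppose $e(p)<\alpha^L$. A most probable word $z$ has probability at least $2^{-L}$, so $z\in P$.

Let $w\notin P\cup\partial P$. Since $\mathbf P_p(w)<\alpha^L$, some coordinate $k$ with $w^k\ne z^k$ satisfies $|p^k-z^k|<\alpha$. Go from $z$ to $w$ by flipping the differing bits one at a time, with $k$ last. No flip increases the probability of the word, and the last flip multiplies it by at most $2\alpha$. The path meets $\partial P$ before the last flip. Hence $\mathbf P_p(w)\le2\alpha\mathbf P_p(\partial P)$.

All such words together have probability at most $\frac\kappa2\mathbf P_p(\partial P)$. Consequently

$$F(p)-\ell\ge\tfrac\kappa2\mathbf P_p(\partial P)\ge\tfrac\kappa4e(p).\qquad∎$$

**Remark.** Suppose that $f$ is real-valued and $y_n=f(x_n)+w_n$, where the noise is i.i.d., independent of the past and of $u_n$, with an arbitrary law. Replace $y_n$ by $\psi(y_n)$, where $\psi:\mathbb R\to(0,1)$ is strictly increasing. The function $\mathbf E\psi(f(x)+w_n)$ orders the points as $f$ does, so it has the same minimizers and traps. Theorem 1 below therefore covers this case as well.

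## 4. ASYMPTOTIC PROPERTIES

Throughout this section $p_1\in(0,1)^L$. We use a class of schedules and one particular member of it.

- **(H2)** The sequence $\gamma_n$ is nonincreasing, $\sum\gamma_n=\infty$, $\gamma_n\log n\to0$, and $\mu_n/\gamma_n\to0$.
- **(H3)** For $2^j\le n<2^{j+1}$, the factors are $\gamma_n=(j+2)^{-2}$ and $\mu_n=2^{\sqrt j-j-1}$.

**Theorem 1.** *Fix a code and a function $f$, and assume (H1).*

*(a) If $f$ has no trap and (H3) is used, then with probability one*

$$\mathbf P\{f(x_n)=f^*\mid\mathcal F_{n-1}\}\to1,\qquad\Phi_n=o(n^{-1+\varepsilon})\quad\text{for every }\varepsilon>0 .$$

*(b) If $P$ is a trap and (H2) holds, then for every $\varepsilon>0$, with positive probability,*

$$\mathbf P\{u_n\in P\mid\mathcal F_{n-1}\}\ge1-\varepsilon\quad\text{for all large }n .$$

*In particular, $\liminf\Phi_n>0$ with positive probability.*

**Corollary 1** *(on the size of the team).* *Under (H1), the following properties of a code are equivalent:*

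1. *it is complete;*
2. *with the schedule (H3), $\Phi_n\to0$ almost surely for every $f$;*
3. *for every $f$, some schedule satisfying (H2) gives $\Phi_n\to0$ almost surely.*

*The least length $L^*$ of such a code satisfies*

$$2N-\log_2N-2\le L^*\le2N+1 .$$

The corollary follows from Theorem 1 and Lemma 2, because $L<2N-\log_2N-2$ implies $L2^L<M^2/2\le M(M-1)$. Shorter codes fail badly in the worst case. If $L\le2N-\log_2N-r$ with $r>2$, there is a function for which the team can be trapped at a point worse than all but $1+2^{1-r}M$ points of $X$.

The proof uses two more lemmas. The first says that the expected penalty eventually stops rising. It follows the usual Lyapunov argument of stochastic approximation (Benaïm, 1999).

**Lemma 4.** *Assume (H2). Every nonempty open interval contains numbers $\ell_1<\ell_2$ with the following property. As $n_0\to\infty$, the conditional probability that*

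$$F(p_n)\le\ell_1\ \text{ and }\ F(p_{n'})\ge\ell_2\quad\text{for some }n'>n\ge n_0$$

*tends to zero, uniformly in $p_{n_0}$. Consequently $F(p_n)$ converges almost surely.*

*Proof.* We have $G(p)=0$ exactly when $p$ is a vertex or a critical point of the restriction of $F$ to the open face containing $p$. By Sard's theorem, the compact set $F(\{G=0\})$ has measure zero. Choose $[\ell_1,\ell_2]$ disjoint from it. Then $G\ge g$ on $\{\ell_1\le F\le\ell_2\}$ for some $g>0$.

Let $\beta=(\ell_2-\ell_1)/2$. For large $n$, we have $L\mu_n\le\gamma_ng/2$ and $|\Delta F|\le\beta$. An upcrossing therefore contains a time $t$ with $F(p_t)\in(\ell_1,\ell_1+\beta]$, after which $F$ leaves $(\ell_1,\ell_2)$ at the upper end.

By (2), the process $\exp\{F/(2L\gamma_t)\}$ is a supermartingale from time $t$ until this exit. An exit at the upper end thus has probability at most $\exp\{-\beta/(2L\gamma_t)\}$. These bounds are summable because $\gamma_t\log t\to0$.

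Applying the result inside every interval with rational endpoints proves convergence. ∎

The second lemma shows that the team follows any nonincreasing edge, including a level one, with a probability polynomial in $\gamma$. The idea of reducing rarely perturbed automata to transitions between pure profiles is also used by Chasparis (2019).

Say that the team is *at* the word $z$ if $z$ is a most probable word and $V\le\gamma^3$. In that case $\sum_k|p^k-z^k|\le2\gamma^3$. In the rest of this section, $c$ and $C$ are positive constants depending only on $L$.

**Lemma 5.** *Let the factors be constant, with $\gamma$ sufficiently small in terms of $L$, and $0<\mu\le\gamma^{10}$.*

*(a) From any state, the time $\sigma$ until the team is at some word satisfies $\mathbf E\sigma\le14\gamma^{-6}$.*

*(b) Suppose that the team is at $z$, and that $z'$ is a neighbor with $d(z')\le d(z)$. With probability at least $c\gamma^4$, the team is at $z'$ at some time within the next $1/\mu$ steps.*

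*Proof.* (a) We have $0\le U\le2/\gamma$. While $V>\gamma^3$, (3) gives $\mathbf E\Delta U\le-\gamma^5/7$. The claim follows by optional stopping.

(b) Let $k$ be the bit in which the two words differ, and put

$$q=|p^k-z^k|,\qquad h=\sum_{i\ne k}|p^i-z^i| .$$

*First stage: one rewarded trial of $z'$.* Count time from $0$. Let $W=\lfloor\gamma^3/\mu\rfloor$, and let $\tau$ be the first time a word other than $z$ is played. When $z$ is played, a reward multiplies $q+h$ by $1-\gamma$, and a penalty adds at most $L\mu$. Thus $q+h\le C\gamma^3$ up to time $\min(\tau,W)$.

The numbers $a_t=\mathbf E[(q_t+h_t)\mathbf 1\{\tau\ge t\}]$ satisfy

$$a_{t+1}\le(1-\gamma/3)a_t+L\mu,\qquad\mathbf P\{\tau=t\}\le a_t .$$

Hence $\mathbf P\{\tau<W\}\le3(a_0+L\mu W)/\gamma\le C\gamma^2\le1/2$.

For $0\le t\le W-2$, consider the following event: $\tau>t$, a penalty occurs at time $t$, and $z'$ is played and rewarded at time $t+1$. The penalty makes $q\ge\mu$, so this event has probability at least $\frac12\cdot\frac13\cdot\frac\mu2\cdot\frac13$. These events are disjoint. With probability at least $c\gamma^3$, the team therefore reaches within $W$ steps a state where

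$$q\ge\gamma,\qquad h\le C\gamma^3.\tag{5}$$

*Second stage: adoption of $z'$.* Start from (5), and put $Y=\max(q-3h/\gamma,0)\in[0,1]$. At any step, let $A$ be the event that $u^i=z^i$ for all $i\ne k$. It has probability at least $1-h$.

Given $A$, rewards contribute $\gamma q(1-q)(d(z)-d(z'))\ge0$ to the mean increment of $q$, and at most $-\gamma h/3$ to that of $h$. If $Y>0$, its next value $Y'$ therefore satisfies

$$\mathbf EY'\ge\mathbf E[Y'\mid A]-h\ge Y-4L\mu/\gamma .$$

The bound $\mathbf EY'\ge Y-4L\mu/\gamma$ is trivial if $Y=0$. Optional stopping, (a) and (5) now give $\mathbf EY_\sigma\ge\gamma-C\gamma^2$.

If at time $\sigma$ the team is at a word other than $z'$, then $q\le2\gamma^3$ or $h\ge1/2$. In both cases $Y_\sigma\le2\gamma^3$. Also $\mathbf P\{\sigma>1/(2\mu)\}\le28\gamma^4$ by (a). The team therefore reaches $z'$ within $1/(2\mu)$ further steps with probability at least $\gamma/2$. Combining the two stages proves (b). ∎

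*Proof of Theorem 1(a).* Consider the block $2^j\le n<2^{j+1}$. Lemma 5 applies when $j$ is large. From any state, the team is at some word within $1/\mu$ steps with probability at least $1/2$. That word is joined to an optimal word by a nonincreasing path with fewer than $2^L$ edges.

By the strong Markov property, the team is at an optimal word at some time within $2^L/\mu$ steps with probability at least $cj^{-C}$. The block contains at least $c2^{\sqrt j}$ disjoint periods of this length, so the probability that all of them fail tends to zero. Hence $\liminf F(p_n)=\min d$ almost surely. Lemma 4 gives $F(p_n)\to\min d$, which is the first assertion.

A most probable word has probability at least $2^{-L}$, so it is optimal for all large $n$. Break ties by a fixed rule, and let $R_j$ count the times in block $j$ at which $u_n$ differs from this word. Summing (3) over the block gives, for large $j$,

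$$\mathbf ER_j\le2\sum_n\mathbf EV(p_n)\le C\gamma^{-3}(1+\mu2^j)\le Cj^62^{\sqrt j}.$$

By Markov's inequality and the Borel–Cantelli lemma, $R_j\le j^82^{\sqrt j}$ for all large $j$. The number of nonoptimal trials up to time $n$ is therefore almost surely $o(n^\varepsilon)$ for every $\varepsilon>0$. ∎

*Proof of Theorem 1(b).* Use the notation of Lemma 3. We may assume $\varepsilon\le e_0/2<1$. Choose $\ell_1<\ell_2$ in $(\ell,\ell+c_0\varepsilon)$ by Lemma 4, and fix $z\in P$.

For any $n_0$, with positive probability the word $z$ is played and rewarded at all times before $n_0$. Since $\sum\gamma_n=\infty$, for large $n_0$ this gives $F(p_{n_0})\le\ell_1$ and $e(p_{n_0})<\varepsilon$. With conditional probability at least $1/2$, we then have $F(p_n)<\ell_2$ for all $n\ge n_0$.

For large $n_0$, the increments of $e(p_n)$ are at most $\varepsilon$. At a first time with $e(p_n)\ge\varepsilon$, Lemma 3 would apply and give $F(p_n)>\ell_2$. Hence $e(p_n)<\varepsilon$ for all $n\ge n_0$ on this event. The statement about $\Phi_n$ follows from the strong law for bounded martingale differences. ∎

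## 5. RATE OF OPTIMIZATION

Theorem 1 does not bound the duration of the search. We now modify the doubled code to obtain a nearly optimal bound.

The team consists of two *copies* of $m=N+1$ automata each, and one *selector*. The selector's action, $0$ or $1$, chooses the word $w$ of the first or second copy.

- If $w$ has even weight, its first $N$ bits name a point of $X$. This point is measured, and a penalty is sent with probability $1/3+\omega y_n$, where $\omega=1/200$.
- If $w$ has odd weight, a penalty is sent with probability $2/3$.

Thus $d(w)=1/3+\omega f(w)$ for even words, which we identify with points, and $d(w)=2/3$ for odd words.

Both copies use (1) with constant factors $(\gamma,\mu)$. Let $s$ be the state of the selector. At each step, independently of everything else, the selector does one of three things:

- with probability $\rho$ it *commits*: $s$ becomes $0$ if $s\le1/2$, and $1$ otherwise;
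- with probability $\rho'$ it *reopens*: $s$ becomes $1/8$ if $s\le1/2$, and $7/8$ otherwise;
- otherwise it applies (1) with factors $(\gamma,0)$.

Commitments and reopenings are called *resets*. The two copies have *weights* $1-s$ and $s$. The *leader* is the first copy if $s\le1/2$, and the second otherwise. The output $\hat x_n$ is obtained by rounding the first $N$ probabilities of the leader.

For $\varepsilon,\delta\in(0,1/2]$, set

$$\Lambda=K\Bigl(N+\log\frac1{\varepsilon\delta}\Bigr),\qquad\gamma=\frac\varepsilon{\Lambda^5},\qquad\mu=\frac{\gamma^2}{\Lambda^2},\qquad\rho=\frac{\omega\gamma\varepsilon}{100},\qquad\rho'=\frac\mu\Lambda .$$

**Theorem 2.** *There is an absolute constant $K$ such that, for this team, every $f:X\to[0,1]$, every noise satisfying (H1), and every initial state,*

$$\mathbf P\{f(\hat x_n)\le f^*+\varepsilon\}\ge1-\delta\qquad\text{for each }n>T:=\lceil2^N\varepsilon^{-2}\Lambda^{14}\rceil .$$

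For comparison, Mannor and Tsitsiklis (2004, Theorem 1) proved the following lower bound for sufficiently small $\varepsilon$ and $\delta$. Any algorithm that returns an $\varepsilon$-optimal point with probability at least $1-\delta$ on every problem needs $\Omega(M\varepsilon^{-2}\log(1/\delta))$ expected observations on some problem with Bernoulli observations. Centralization and unlimited memory can therefore improve the bound of Theorem 2 by at most a power of $\Lambda$.

For a copy with probabilities $p$, write $D=\mathbf E_p\,d(w)$ and $h_z=\sum_k|p^k-z^k|$. Call an even word *good* if its value is at most $f^*+\varepsilon$. Call a copy *good* if $h_z\le1/32$ for some good word $z$. Put $\ell=1/3+\omega(f^*+\varepsilon)$.

The *drift* of a quantity is its conditional mean increment under (1). If a copy has weight $\lambda$ and mean penalty $D$, and the other copy has mean penalty $D'$, then the drift of $\lambda$ is

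$$\gamma\lambda(1-\lambda)(D'-D).\tag{6}$$

**Lemma 6.** *(a) A copy that is not good has $D\ge\ell$.*

*(b) Let $z$ be even, and let a copy of weight $\lambda$ have $h=h_z\le1/8$. Then $D\le d(z)+h/3$, and the drift of $h$ is at most $-\gamma\lambda h/5+m\mu$.*

*Proof.* (a) Let $z$ be a most probable word of the copy, and let $h=h_z$. Then

$$\mathbf P\{w\text{ odd}\}\ge\tfrac12\Bigl(1-\prod_k|1-2p^k|\Bigr)\ge\tfrac12(1-e^{-2h})\ge0.43\min(h,1).$$

The difference $d-\ell$ is at least $0.32$ on odd words, at least $-1/400$ on good words, and positive elsewhere. Therefore

$$D-\ell\ge0.13\min(h,1)-\mathbf P\{w\text{ good}\}/400 .$$

If $z$ is good, then $h>1/32$. If it is not, then $\mathbf P\{w\text{ good}\}\le\min(h,1)$. In both cases the right side is nonnegative.

(b) The first claim follows from $\mathbf P\{w\ne z\}\le h$. Let $H$ be the Hamming distance between $w$ and $z$. Rewards contribute $-\gamma\lambda\operatorname{Cov}(d(w),H)$ to the drift of $h$, and penalties contribute at most $m\mu$.

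We have $d(w)-d(z)\ge1/3-\omega$ when $H=1$, and $d(w)-d(z)\ge-\omega$ always. Also $\mathbf P\{H=1\}\ge h(1-h)$, so that $\mathbf E[H;H\ge2]\le h^2$. Hence

$$\operatorname{Cov}(d(w),H)\ge(\tfrac13-\omega)h(1-h)-\omega h^2-\tfrac13h^2\ge h/5 .\qquad∎$$

*Proof of Theorem 2.* Consider the $T$ steps preceding the time of the output. Put

$$T_0=\lceil\Lambda/\rho\rceil,\qquad T_1=\lceil1/\rho\rceil,\qquad T_2=\lceil1/\rho'\rceil,\qquad\eta=10/K .$$

Take $K$ large. In particular, $\eta\le10^{-3}$, $T_1\le T_2$ and $\mu T_0\le1/\Lambda$. In this proof, $c$ and $C$ are absolute constants independent of $K$.

*Step 1: control of the noise.* Let $\mathcal E$ be the event that both of the following hold during the period considered.

- Every run of $T_0$ consecutive steps contains a reset.
- For every automaton and every run of at most $T_0$ steps, the sum of the increments prescribed by (1) differs from the sum of their drifts by at most $1/\Lambda$.

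For the selector, the prescribed increment is counted even when a reset replaces it. The centered increments are bounded by $2\gamma$, and $\gamma^2T_0\le C\Lambda^{-4}$. The maximal Azuma–Hoeffding inequality gives

$$\mathbf P(\mathcal E^c)\le Te^{-\Lambda}+2(2m+1)T\exp\{-1/(8\gamma^2T_0\Lambda^2)\}\le\delta/2 .$$

Steps 2 to 4 are deterministic arguments on $\mathcal E$. Over at most $T_0$ steps, the noise and the terms $m\mu$ in Lemma 6(b) contribute at most $\eta$ to any $h_z$. If there is no reset, the same holds for $\lambda\pm2h_z$, since $5m/\Lambda\le\eta$.

*Step 2: a good copy of sufficient weight keeps its word.* Suppose that $h_z\le1/32$ at some time, with $z$ even. We claim that $h_z\le1/16$ for as long as the weight of the copy stays at least $1/4$.

Otherwise, consider the last time with $h_z\le1/32$ before $h_z$ first exceeds $1/16$. At the intermediate times the drift is at most $-\gamma/640+m\mu$. If the passage takes at most $T_0$ steps, it ends with $h_z\le1/32+\eta$. If it takes longer, then after $T_0$ steps

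$$h_z\le1/32+\eta-(T_0-1)\gamma/640<0 .$$

Both cases are impossible.

*Step 3: a solution is not lost.* Call the team *settled* if every copy of weight at least $1/4$ is good. Suppose this holds at time $t_0$. Call a copy *protected* at time $t\ge t_0$ if, for some $t'\in[t_0,t]$, it is good at $t'$ and has weight at least $1/4$ throughout $[t',t]$.

We show that the leader is protected at every time from $t_0$ on. By Step 2, its probabilities then round to a good word, and the output is $\varepsilon$-optimal.

Suppose that the first failure occurs at time $t>t_0$. Let $B$ be the leader at that time, $\lambda$ its weight, and $A$ the other copy. Let $[t_1,t]$ be the longest interval in $[t_0,t]$ that ends at $t$ and on which $\lambda\ge1/4$.

The copy $B$ is never good in this interval, since it would then be protected at $t$. Hence $t_1>t_0$, and $B$ is never protected in the interval. It follows that $A$ is the leader, and is protected, at times $t_1-1,\dots,t-1$.

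A reset at any of these steps would make $\lambda\le1/8$, so none occurs. Therefore $t-t_1<T_0$ and $\lambda_{t_1}\le1/4+\gamma$. By Step 2, the copy $A$ satisfies $h=h_z\le1/16$ on $[t_1,t-1]$ for one good word $z$. Lemma 6 gives $D_A-D_B\le h/3$ there. By (6), the drift of $\lambda+2h$ is at most

$$\gamma(1-\lambda)h\Bigl(\frac\lambda3-\frac25\Bigr)+2m\mu\le2m\mu .$$

Thus $\frac12\le\lambda_t\le\frac14+\gamma+\frac18+\eta$, a contradiction.

*Step 4: an optimal challenger settles the team.* Fix an optimal even word $z^*$. Call a reopening *favorable* if, just after it, the copy $B$ of weight $1/8$ has $h=h_{z^*}\le\eta$, and the next $T_1$ steps contain no reset. We claim that the team is settled at some time during these steps.

Suppose not. Lemma 6(b) and Step 1 give, inductively, $h\le2\eta$ throughout. So $B$ is good. Since the team is not settled, the other copy $A$ is not good and has weight at least $1/4$. Thus the weight $\lambda$ of $B$ is at most $3/4$, and $D_A-D_B\ge\omega\varepsilon-h/3$.

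By (6) and Lemma 6(b), the drift of $\lambda-2h$ is at least

$$\gamma\lambda(1-\lambda)\omega\varepsilon-2m\mu .$$

It follows first that $\lambda\ge1/8-3\eta\ge1/9$ throughout, so that $\lambda(1-\lambda)\ge1/36$. After $T_1$ steps we then have $\lambda\ge1/9+T_1\gamma\omega\varepsilon/36>1$, which is impossible.

*Step 5: favorable reopenings occur.* We no longer restrict to $\mathcal E$. Consider $5T_2$ steps starting from any state. With probability at least $c$, all of the following happen:

- a commitment occurs in the first $T_2$ steps;
- the first reopening after the first commitment is separated from it by between $T_2$ and $2T_2$ steps;
- that reopening is followed by $T_1$ steps without a reset.

Condition on such a sequence of resets and on the state just after the commitment. Until the reopening, one copy has weight exactly zero, because the selector's penalty factor is zero. The actions of this copy do not influence the responses. Given the responses, its $m$ automata therefore evolve independently.

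Consider one of them, with state $p$ and $v=p(1-p)$. A reward leaves the mean of $p$ unchanged and multiplies the mean of $v$ by $1-\gamma^2$. A penalty multiplies the mean of $p-1/2$ by $1-2\mu$ and increases $v$ by at most $\mu$. Just after the reopening, given the responses, we thus have

$$|\mathbf Ep-1/2|\le\alpha,\qquad\mathbf Ev\le\beta .$$

Here $\alpha$ and $\beta$ start at $1$ and depend only on the responses. A reward maps $(\alpha,\beta)$ to $(\alpha,(1-\gamma^2)\beta)$, and a penalty maps it to $((1-2\mu)\alpha,\beta+\mu)$.

Each of the two responses has conditional probability at least $1/3$ at every step. Averaging over the responses gives

$$\mathbf E\alpha\le e^{-2\Lambda/3},\qquad\mathbf E\beta\le(1-\gamma^2/3)^{T_2}+3\mu/\gamma^2\le4\Lambda^{-2}.$$

With probability at least $1/2$, we have both $\alpha\le1/\Lambda$ and $\beta\le16\Lambda^{-2}$.

Fix such responses, and let $q$ be the distance from $p$ to the corresponding bit of $z^*$. Since $1-q\le\Lambda v$ whenever $q>1/\Lambda$,

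$$\mathbf P\{q\le1/\Lambda\}\ge\mathbf E(1-q)-\Lambda\,\mathbf Ev\ge\frac12-\frac{17}\Lambda .$$

By independence, $h_{z^*}\le m/\Lambda\le\eta$ with probability at least $2^{-m}(1-34m/\Lambda)\ge2^{-m-1}$.

Each period of $5T_2$ steps therefore contains a favorable reopening, together with its next $T_1$ steps, with conditional probability at least $c2^{-N}$. The $T$ steps contain at least $2^N\Lambda/20$ disjoint periods. All of them fail with probability at most $e^{-c\Lambda/20}\le\delta/2$. Together with Steps 1, 3 and 4, this proves the theorem. ∎

**Corollary 2** *(on a continuous interval).* *Let $f:[0,1]\to[0,1]$ be $1$-Lipschitz, with observations as in (H1). At most $2\log_2(1/\varepsilon)+5$ automata of this type return a $2\varepsilon$-optimal point with probability at least $1-\delta$ after $O\bigl(\varepsilon^{-3}\log^{14}(1/(\varepsilon\delta))\bigr)$ observations.*

*Proof.* Apply Theorem 2 to the midpoints of $2^N$ equal subintervals, with $N=\lceil\log_2(1/\varepsilon)\rceil$. ∎

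## 6. NUMERICAL EXAMPLE

The criterion of Theorem 1 can be checked by direct evaluation. Take the test function of Najim *et al.* (2002),

$$f(x)=\cos x+\sin\frac x2+\frac12\sin\frac x4,$$

on their grid $x=1.5+1.2i$, $i=0,\dots,15$. Their Gaussian noise is covered by the Remark in Section 3. The minimum is $f(9.9)\approx-1.55$. Both usual four-bit codes have a trap.

| Code | Trap | Its value | Values at its four neighbors |
|---|---|---|---|
| Standard binary | $x=11.1$ | $-0.39$ | $-0.36,\ 0.87,\ 0.93,\ 0.94$ |
| Reflected Gray | $x=15.9$ | $-0.36$ | $-0.02,\ 0.09,\ 0.14,\ 1.41$ |

With either code, every schedule satisfying (H2) fails with positive probability. With nine automata, the doubled code and the schedule (H3), the conditional probability of selecting $x=9.9$ tends to one almost surely.

## 7. CONCLUSIONS

For the linear reward–$\varepsilon$-penalty scheme under (H2), a team can optimize every function exactly when its code is complete. The shortest complete codes have asymptotically twice the usual number of bits, and no table of function values is needed. With a parity check and occasional resets of the selector, the team attains the best possible worst-case number of observations up to a polylogarithmic factor.

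The lower bound on the number of automata concerns scheme (1) under (H2), and does not cover large steps or other update rules. The constants and the logarithmic exponent in Theorem 2 are large and have not been optimized. Whether its bound can be attained when all the automata use (1) without resets is not settled here.
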